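\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newtheorem{exmpl}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\title[Second variation and Betti numbers]{Vector valued second variations and the asymptotic topology of path spaces in step two Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{second variation, capacity, Carnot group, path space, Betti numbers}

\begin{document}

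\begin{abstract}
We study the space of horizontal curves of energy at most $s$ which join the identity of a step two Carnot group to a point $p$ of the second layer. For every such group and almost every $p$, its total reduced Betti number is asymptotic to $\tau(p)s^{\nu-1}$. Here $\nu$ is the dimension of the set of spectra of the structure matrices and $\tau(p)>0$ is an explicit integral. The degrees of the homology classes are governed by the capacity of the second variation. This settles, in every corank, a question left open by Agrachev, Gentile and Lerario. The result extends to periodic vector valued second variations of any odd order with constant coefficients.
\end{abstract}

\maketitle

\section*{Introduction}

This paper is about the second variation at a singular trajectory of corank $\ell>1$. In that situation the Hessian of the endpoint map is a quadratic map $q:\cV\to W$ from a Hilbert space of controls to a space of dimension $\ell$. Each covector $\omega\in W^*$ gives a scalar form $\omega q$. For piecewise analytic data, Agrachev \cite{spectrum} and Baranzini \cite{baranzini} obtained laws of the form
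\[
\lambda_r(\omega q)\sim \frac{\xi(\omega)}{(\pi r)^j}
\]
for its eigenvalues. The number $\xi(\omega)$ is called the \emph{$j$-capacity}.

The map $q$ itself has no spectrum, but there is a natural substitute. Consider the sets
\begin{equation}\label{eq:omega}
\Omega_p^s=\{v\in\cV:\ q(v)=p,\ \|v\|^2\le s\}.
\end{equation}
If $\ell=1$ and $p>0$, then $\Omega^s_p$ is homotopy equivalent to $S^{N-1}$, where $N$ is the number of eigenvalues not smaller than $p/s$. A vector valued Weyl law should therefore describe the homology of $\Omega_p^s$ as $s\to\infty$.

The basic example is the constant trajectory in a step two Carnot group of rank $d$ and corank $\ell$. There $\Omega_p^s$ is exactly the space of horizontal curves from the identity to $p$ with energy at most $s$. Agrachev, Gentile and Lerario \cite{AGL} proved that, for generic data, its total Betti number is $O(s^{\ell-1})$. They analysed the case $\ell=2$, and left open the question of the limit of $s^{1-\ell}b(\Omega_p^s)$ in general corank. The distribution of the Betti numbers among the degrees was introduced and studied by Agrachev \cite{soft}. The contact case is treated in \cite{LR}.

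Our main result, Theorem \ref{thm:main}, gives the exact asymptotics for every step two group, every field of coefficients and almost every $p\in W$:
\[
b(\Omega_p^s)\sim\tau(p)\,s^{\nu-1},\qquad 0<\tau(p)<\infty .
\]
\begin{itemize}
\item The exponent is determined by the number $\nu$ of functionally independent eigenvalues of the structure matrices. For a generic group $\nu=\min\{\ell,\lfloor d/2\rfloor\}$. So the limit considered in \cite{AGL} exists for almost every $p$, and for a generic group it is non zero exactly when $d\ge2\ell$.
\item The constant $\tau(p)$ is the mass of an explicit measure on a manifold of covectors. The limit distribution of the degrees is the image of this measure under the normalized capacity.
\end{itemize}
The same proof covers the vector valued versions of the periodic model forms of odd order $j$ used in \cite{baranzini}, with exponent $(\nu-1)/j$. Forms with time dependent coefficients are not treated here.

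Theorem \ref{thm:main} is proved in Section \ref{sec:proof1}. As in \cite{AGL}, we start from Agrachev's duality between a system of quadrics and the inertia index on the dual space \cite{quadratic,AL}. The duality alone gives upper bounds. We refine it by recording the contribution of each eigenvalue to the index separately. The homology then breaks into pieces labelled by lattice points. We locate these pieces by Morse theory on isospectral manifolds, show that almost none of them cancel, and count them by equidistribution.

In Section \ref{sec:proof2} we prove Theorem \ref{thm:formulas}. It gives closed formulas for $\tau(p)$ in two cases, one of which includes all free step two groups, and shows that $\tau(p)$ can depend on the characteristic of the field. In Section \ref{sec:control} we transfer the results to short curves in step two sub-Riemannian manifolds.

\section{Overview of the main results}\label{sec:overview}

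Let $V\oplus W$ be a step two Carnot algebra. Thus $V$ is a Euclidean space of dimension $d$, $W$ has dimension $\ell\ge1$, and the bracket $\Lambda^2V\to W$ is onto. The \emph{structure matrices} are defined by $\langle A_\omega x,x'\rangle=\omega([x,x'])$ for $\omega\in W^*$. They are skew-symmetric, and $\omega\mapsto A_\omega$ is injective.

Let $\cV\subset L^2([0,1],V)$ be the space of functions with zero mean. Put $v_0=v$, and let $v_n$ be the primitive of $v_{n-1}$ with zero mean. Fix an odd integer $j=2n-1$ and set
\[
q(v)=\frac12\int_0^1[v_n(t),v_{n-1}(t)]\,dt .
\]
We define $\Omega_p^s$ by \eqref{eq:omega}, with the norm topology. For $j=1$, $q(v)$ is the endpoint of the horizontal curve with control $v$, and we call $\|v\|^2$ its energy. For larger $j$, the energy of the loop $v_n$ is replaced by its squared Sobolev norm of order $n$.

We identify $v=\sqrt2\,\mathrm{Re}\sum_{r\ge1}u_re^{2\pi \ii rt}$ with the sequence $u=(u_r)$ in $V\otimes\C$. Then
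\begin{equation}\label{eq:fourier}
\|v\|^2=\sum_r|u_r|^2,\qquad \omega q(u)=\sum_r r^{-j}\langle M_\omega u_r,u_r\rangle,\qquad M_\omega=\frac{-\ii A_\omega}{2(2\pi)^j}.
\end{equation}
The matrix $M_\omega$ is Hermitian and its spectrum is symmetric about $0$. Put $m=\lfloor d/2\rfloor$ and write its $m$ largest eigenvalues, with repetitions, as
\[
y_1(\omega)^j\ge\dots\ge y_m(\omega)^j\ge0 .
\]
The positive eigenvalues of $\omega q$ are the non zero numbers $(y_a/r)^j$, each counted twice. So its $j$-capacity is
\begin{equation}\label{eq:capacity}
\xi(\omega)=\Big(2\pi\sum_ay_a(\omega)\Big)^j .
\end{equation}
The map $y:W^*\to\R^m$ is continuous, proper, semialgebraic and positively homogeneous of degree $1/j$.

\begin{definition}
The \emph{spectral rank} $\nu$ is the dimension of the closed semialgebraic cone $\cS=y(W^*)$. Equivalently, it is the generic rank of the polynomial map $\omega\mapsto(\tr A_\omega^2,\dots,\tr A_\omega^{2m})$.
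\end{definition}

We fix a relatively open semialgebraic cone $\cS^\circ\subset\cS\setminus\{0\}$, with $\dim(\cS\setminus\cS^\circ)<\nu$, such that:
\begin{itemize}
\item $\cS^\circ$ is an analytic manifold of dimension $\nu$, on which the pattern of equalities among $y_1,\dots,y_m,0$ is locally constant;
\item $y$ is an analytic submersion from $W^\circ=y^{-1}(\cS^\circ)$ to $\cS^\circ$.
\end{itemize}
The first property is obtained by stratifying $\cS$. It makes eigenvalues and eigenspaces analytic in $\omega$. The second is then obtained by removing the closure of the set of critical values. The set $W^\circ$ is dense, because a polynomial map attains its generic rank on every open set.

For $z\in\cS^\circ$, the isospectral set $F_z=y^{-1}(z)$ is a compact manifold. We regard $p\in W\setminus\{0\}$ as a linear function on $W^*$ and put
\begin{gather*}
P=\{\omega:\ \omega(p)=1\},\\
\Gamma_p=\{\omega\in P\cap W^\circ:\ \omega\text{ is a non degenerate critical point of }p|_{F_{y(\omega)}}\}.
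\end{gather*}
By the implicit function theorem and homogeneity, $\Gamma_p$ is an analytic manifold of dimension $\nu-1$, and $y$ immerses it in $\R^m$. We give it the volume induced by this immersion. If $\nu=\ell$, then simply $\Gamma_p=P\cap W^\circ$.

To each $\omega\in\Gamma_p$ we attach two subspaces $T_\omega\subset R_\omega$ of $\R^m$. The first is the tangent space $T_\omega=dy(T_\omega\Gamma_p)$. The second is the smallest rational linear subspace which contains the image under $y$ of a neighbourhood of $\omega$. Thus $R_\omega=\R^m$ unless the $y_a$ satisfy an integer linear relation identically near $\omega$.

Fix a field $\F$ of coefficients. For a locally compact space $X$, let
\[
h(X)=\sum_i\dim H^i_c(X),
\]
where $H_c$ is cohomology with compact supports. We call $X$ \emph{acyclic} if $h(X)=0$. A non empty compact convex set has $h=1$. Half-open segments and closed half-spaces are acyclic. For $k\in\Z^m$, let $\square_k=k+[0,1)^m$.

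\begin{definition}
Let $T\subset R\subset\R^m$ be linear subspaces with $R$ rational, and put $R_\Z=R\cap\Z^m$. The \emph{Betti density} of $(T,R)$ is
\begin{equation}\label{eq:beta}
\beta(T,R)=\frac1{\vol(R/R_\Z)}\sum_{k\in\Z^m/R_\Z}\ \int_{R\cap T^\perp}h\big((\phi+T)\cap\square_k\big)\,d\phi .
\end{equation}
\end{definition}

Only finitely many terms are non zero. For $R=\R^m$ the formula reduces to $\int_{T^\perp}h((\phi+T)\cap\square_0)\,d\phi$, an integral over the parallel sections of one half-open cube.

We write $b_i$ for the reduced Betti numbers over $\F$, and $b=\sum_ib_i$.

\begin{thm}\label{thm:main}
Consider any step two Carnot algebra and any odd $j$. For almost every $p\in W$ and every field $\F$, the number $b(\Omega_p^s)$ is finite and
\[
\lim_{s\to\infty}\frac{b(\Omega_p^s)}{s^{(\nu-1)/j}}=\tau(p):=\int_{\Gamma_p}\beta(T_\omega,R_\omega)\,d\vol,\qquad 0<\tau(p)<\infty .
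\]
More precisely, put $\rho=s^{1/j}$. For every bounded continuous $f:\R\to\R$,
\begin{equation}\label{eq:main}
\lim_{s\to\infty}\rho^{1-\nu}\sum_ib_i(\Omega_p^s)\,f\Big(\frac i\rho\Big)=\int_{\Gamma_p}f\Big(\frac{\xi(\omega)^{1/j}}\pi\Big)\beta(T_\omega,R_\omega)\,d\vol .
\end{equation}
\end{thm}

The second result evaluates the exponent and the constant.

\begin{thm}\label{thm:formulas}
Let $p$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item One has $\nu\le\min\{\ell,m\}$. For given $d$ and $\ell$, equality holds on a non empty Zariski open set of brackets.
\item Suppose $\nu=m\ge2$. Let $\Gamma_p^+\subset\Gamma_p$ be the set where $p=\sum_ac_a\,dy_a$ with all $c_a>0$. Then
\[
\tau(p)=2^{m-1}\int_{\Gamma_p^+}\min_a\big|dy_1\wedge\dots\wedge\widehat{dy_a}\wedge\dots\wedge dy_m\big| .
\]
\item Suppose $\nu=2$ and $R_\omega=\R^m$ on $\Gamma_p$. Let $t$ be a parameter on the curve $\Gamma_p$. Then
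\[
\tau(p)=2\int_{\Gamma_p}\int_0^\infty g_+'(x)\,g_-'(x)\,dx\,dt,\qquad g_\pm(x)=\prod_{a:\ \pm\dot y_a>0}\big(1-|\dot y_a|x\big)_+ .
\]
\item Let $j=1$. For every prime there are a Carnot algebra and a set of $p$ of positive measure for which $\tau(p)$ is strictly larger in that characteristic than in characteristic zero.
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We use the following standard facts throughout.
\begin{itemize}
\item[(A)] If $X'$ is closed in a locally compact space $X$, there is a long exact sequence relating $H_c(X\setminus X')$, $H_c(X)$ and $H_c(X')$. If all fibres of a continuous map $X\to B$ of locally compact spaces have $H^i_c=0$ for $i<N$, then so does $X$. In particular, a space with acyclic fibres is acyclic. See \cite{iversen}.
\item[(B)] (Hardt's theorem, \cite[Chapter 9]{BCR}.) A continuous semialgebraic map is topologically trivial over each piece of some finite semialgebraic partition of the target. In particular, $h$ is bounded on every semialgebraic family of locally closed sets.
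\item[(C)] (\cite[Chapter 5]{YC}.) Let $X$ be semialgebraic of dimension $e$. Its intersection with any ball of radius $r$ can be covered by $C(r/r')^e$ balls of radius $r'\le r$, where $C$ depends only on $X$.
\end{itemize}

The first step is a reduction to finite dimension; compare \cite{AGL}. Let $\cV_K=\{u:u_r=0\text{ for }r>K\}$ and $\Omega_K=\Omega_p^s\cap\cV_K$.

\begin{lemma}\label{lem:finite}
Almost every $p$ is a regular value of $q$. For such $p$, one has $H_*(\Omega_p^s)=\varinjlim H_*(\Omega_K)$.
\end{lemma}

\begin{proof}
A point $u$ is critical if and only if there is $\omega\ne0$ with $M_\omega u_r=0$ for all $r$. The value $q(u)$ depends only on the non negative Hermitian matrix $\sum r^{-j}u_ru_r^*$. This matrix can be written in the same form with $d$ vectors of $\ker M_\omega$. Hence $q(u)$ is a critical value of $q|_{\cV_d}$, and Sard's theorem applies.

Now let $p$ be regular and let $X\subset\Omega_p^s$ be compact. For some $K_0$, the differential $d_uq$ has a right inverse $L_u:W\to\cV_{K_0}$ which is continuous in $u\in X$. For $K\ge K_0$, write $u=u'+u''$ with $u'\in\cV_K$ and $u''\perp\cV_K$. By \eqref{eq:fourier}, $|q(u'')|\le C\|u''\|^2/K$. So for large $K$ and $\theta\in[0,1]$ the equation
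\[
w+q(L_uw)=(1-\theta^2)\,q(u'')
\]
has a unique small solution $w$. It is continuous in $(u,\theta)$, and $|w|\le2C(1-\theta^2)\|u''\|^2/K$.

The point $u_\theta=u'+L_uw+\theta u''$ satisfies $q(u_\theta)=p$. If $K$ is large, it also satisfies
\[
\|u_\theta\|^2\le\|u\|^2-(1-\theta^2)\|u''\|^2+C'|w|\le\|u\|^2 .
\]
We have deformed $X$ into $\Omega_K$ inside $\Omega_p^s$, keeping $X\cap\cV_K$ fixed. Applied to the supports of cycles and of bounding chains, this proves the claim.
\end{proof}

From now on $p$ is a regular value and $\rho=s^{1/j}$. For $\omega\in P$, let $E_\omega$ be the space of sequences $u$ such that each $u_r$ lies in the sum of the eigenspaces of $sM_\omega$ with eigenvalue at least $r^j$. For $D\subset P$, put
\[
E|_D=\{(\omega,u):\ \omega\in D,\ u\in E_\omega\}.
\]
The set $E|_P$ is closed in $P\times\cV$. We divide $P$ into the \emph{cells}
\[
C_k=\{\omega\in P:\ \rho\,y(\omega)\in\square_k\},\qquad k\in\Z^m_{\ge0}.
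\]
On $C_k$ the number of eigenvalues of $sM_\omega$ in $[r^j,\infty)$ is constant for each $r$. So $E|_{C_k}$ is a complex vector bundle of rank $|k|=\sum k_a$, and the Thom isomorphism gives
\begin{equation}\label{eq:thom}
H^i_c(E|_{C_k})=H_c^{i-2|k|}(C_k).
\end{equation}
By (B), $h(C_k)$ is bounded uniformly in $k$ and $s$.

The next statement is a form of the duality in \cite{quadratic,AL}.

\begin{prop}\label{prop:dual}
If $i\ge0$ and $2K>i+\ell$, then $b_i(\Omega_p^s)=\dim H_c^{i+\ell}\big(E|_{\{\rho y_1<K\}}\big)$.
\end{prop}

\begin{proof}
Consider
\[
Y_K=\{(\omega,u)\in P\times\cV_K:\ s\,\omega q(u)\ge\|u\|^2\}.
\]
Its fibre over $u$ is empty, a closed half-space of $P$, or the whole of $P$. The last case occurs exactly when $u$ belongs to the closed cone $\widehat\Omega_K=\{0\}\cup\R_{>0}\Omega_K$. By (A),
\[
H_c^{i+\ell}(Y_K)\cong H^{i+\ell}_c(P\times\widehat\Omega_K)\cong H_c^{i+1}(\widehat\Omega_K)\cong\widetilde H^i(\Omega_K).
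\]

Let $E_K=E|_P\cap(P\times\cV_K)$, a closed subset of $Y_K$. Fix $\omega$ and write $u=u_++u_-$, with $u_+\in E_\omega$ and $u_-\perp E_\omega$. The fibre of $Y_K\setminus E_K$ over $\omega$ has the form
\[
\{u:\ 0<Q_-(u_-)\le Q_+(u_+)\},
\]
where $Q_-$ is positive definite and $Q_+\ge0$. The map $u\mapsto(u_+,u_-/\|u_-\|)$ has half-open segments as its non empty fibres. Hence this set is acyclic, and $H_c(Y_K)\cong H_c(E_K)$. All these isomorphisms commute with restriction from $K+1$ to $K$.

The non empty fibres of $E_{K+1}\setminus E_K$ over $P$ have the form $\C^N\times(\C^{N'}\setminus0)$ with $N\ge K$. Their compactly supported cohomology vanishes in degrees up to $2K$. Therefore $H_c(E_{K+1})\to H_c(E_K)$ is an isomorphism in degrees below $2K$. By Lemma \ref{lem:finite}, $b_i(\Omega_p^s)=\dim H_c^{i+\ell}(E_K)$.

Finally, the fibres of $E_K$ over the closed set $\{\rho y_1\ge K\}$ are vector spaces of real dimension at least $2K$. Removing them does not change $H_c$ in degrees below $2K$.
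\end{proof}

To pass from the cells to their union we use a connection matrix, in the sense of \cite{franzosa}. Order $\Z^m$ componentwise. A \emph{box} is a set $\mathsf B=\{k:k'\le k\le k''\}$, and we write $C_{\mathsf B}=\bigcup_{k\in\mathsf B}C_k$. This set is locally closed.

\begin{lemma}\label{lem:matrix}
The space $\bigoplus_{k\in[0,K)^m}H_c(E|_{C_k})$ carries a differential $\partial$ of degree one with the following properties.
\begin{enumerate}
\item Its component from $k$ to $k'$ vanishes unless $k'\le k$ and $0<2(|k|-|k'|)\le\ell-2$.
\item For every box $\mathsf B\subset[0,K)^m$, the components with both indices in $\mathsf B$ form a differential whose cohomology is $H_c(E|_{C_{\mathsf B}})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Triangulate a semialgebraic compactification of $E|_{\{\rho y_1<K\}}$ so that each $E|_{C_k}$ is a union of open simplices. Give these simplices the index $k$. The cochains spanned by the simplices with index in $\mathsf B$ compute $H_c(E|_{C_{\mathsf B}})$. The coboundary is triangular, in the sense that it sends index $k$ to indices $k'\le k$, because $\lfloor\rho y\rfloor$ is upper semicontinuous.

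Suppose two generators $e,e'$ of the same index $k$ satisfy $\langle\partial e,e'\rangle\ne0$. Delete both, and replace the remaining coefficients by
\[
\langle\partial x,x'\rangle-\frac{\langle\partial x,e'\rangle\langle\partial e,x'\rangle}{\langle\partial e,e'\rangle}.
\]
This is the quotient by the acyclic subcomplex spanned by $e$ and $\partial e$. It preserves the cohomology of each box which contains $k$. A coefficient changes only if $k$ lies between the indices of $x'$ and $x$. So triangularity is preserved, and boxes which do not contain $k$ are not affected.

After finitely many steps the diagonal components vanish. The generators of index $k$ then form a basis of $H_c(E|_{C_k})$. By \eqref{eq:thom} their degrees lie in $[2|k|,2|k|+\ell-1]$, which gives the inequality in (1).
\end{proof}

There is no cancellation where the eigenspaces can be trivialized. This is analogous to the additive splitting of the homology of an intersection of diagonal quadrics \cite{LdM,BM}.

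\begin{lemma}\label{lem:split}
Let $D\subset P$ be bounded and locally closed. Suppose that on $D$ there are continuous orthonormal eigenvectors of $M_\omega$ for the eigenvalues $y_1^j,\dots,y_m^j$. Then $h(E|_D)=\sum_kh(D\cap C_k)$.
\end{lemma}

\begin{proof}
In these frames, $E|_D$ is the set of pairs $(\omega,\zeta)$ with $\zeta_{a,r}\in\C$ and $\zeta_{a,r}=0$ unless $\rho y_a(\omega)\ge r$. Put $\C'=\C\setminus[0,\infty)$. Let $U\subset E|_D$ be the open set on which $\zeta_{a,r}\in\C'$ whenever $\rho y_a\ge r$.

The inclusion $(\C')^N\subset\C^N$ induces an isomorphism on $H_c$. So the complement of $U$ has acyclic fibres over $D$, and $h(E|_D)=h(U)$.

On $U$, the open condition $\zeta_{a,r}\neq0$ is equivalent to the closed condition $\rho y_a\ge r$. Hence $\lfloor\rho y\rfloor$ is locally constant on $U$. Thus $U$ is the topological disjoint union of the spaces $(D\cap C_k)\times(\C')^{|k|}$.
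\end{proof}

We now determine which cells are not acyclic. The next lemma excludes those far from the origin. The set $\Pi_p$ in its proof is the Pareto critical set, in the sense of Smale \cite{smale}, of the positive eigenvalues on $P$.

\begin{lemma}\label{lem:far}
For almost every $p$ there is $c_p>0$ such that $C_k$ is acyclic whenever $|k|>c_p\rho$.
\end{lemma}

\begin{proof}
For $x\in V\otimes\C$, define $q_1(x)\in W$ by $\eta(q_1(x))=\langle M_\eta x,x\rangle$. Let $\Pi_p$ be the set of $\omega\in P$ for which there are $x_a$ and $\lambda_a$ with
\begin{equation}\label{eq:pareto}
p=\sum_{a=1}^{\ell}q_1(x_a),\qquad M_\omega x_a=\lambda_ax_a,\qquad\lambda_a>0 .
\end{equation}

\emph{Step 1: $\Pi_p$ is bounded for almost every $p$.} The set of $p$ for which it is unbounded is semialgebraic. Suppose this set has interior. After rescaling $\omega$, for each such $p$ and all small $\varepsilon>0$ we can solve \eqref{eq:pareto} with $|\omega|=1$ and $\omega(p)=\varepsilon$. Choose the solution semialgebraically in $(p,\varepsilon)$.

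On a smaller set $O\times(0,\varepsilon_0)$, with $O$ open, this solution is analytic. By Puiseux's theorem with parameters \cite{pawlucki}, we may also assume that each $\lambda_a$ is a power of $\varepsilon$ times a function of $(p,\varepsilon^{1/N})$ which is analytic and non zero up to $\varepsilon=0$. Let a prime denote the derivative in a unit direction $p'$ at a fixed point of $O$. Then $|\lambda_a'|\le C\lambda_a$ as $\varepsilon\to0$.

Differentiating the eigenvalue equation gives $\langle M_{\omega'}x_a,x_a\rangle=\lambda_a'|x_a|^2$. Therefore
\[
|\omega'(p)|\le C\sum_a\lambda_a|x_a|^2=C\,\omega(p)=C\varepsilon .
\]
Differentiating $\omega(p)=\varepsilon$ gives $\omega'(p)=-\omega(p')$. Hence $|\omega|\le C\varepsilon$, a contradiction.

\emph{Step 2: a flow.} Choose $c_p$ with $\sum y_a\le c_p$ on $\Pi_p$, and let $|k|>c_p\rho$. The compact set
\[
X=\{\omega\in P:\ k_a\le\rho y_a\le k_a+1\text{ for all }a\}
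\]
is disjoint from $\Pi_p$.

Take $\omega\in X$. Consider the convex hull of the points $q_1(x)$, where $x$ is a unit eigenvector of $M_\omega$ with positive eigenvalue. This hull is compact and $\omega$ is positive on it. If it met $\R p$, it would contain a positive multiple of $p$, and Carath\'eodory's theorem would give \eqref{eq:pareto}. So it does not meet $\R p$, and some $\eta\in W^*$ with $\eta(p)=0$ is positive on it.

By compactness and a partition of unity, we obtain a smooth vector field $\eta(\omega)$ on $P$ and $c>0$ with the following property. For $\omega$ near $X$, one has $\langle M_{\eta(\omega)}x,x\rangle\ge c$ for every unit eigenvector $x$ of $sM_\omega$ with eigenvalue at least $1/2$.

Along a trajectory, the one-sided derivatives of an ordered eigenvalue of $M_\omega$ are eigenvalues of the compression of $M_\eta$ to its eigenspace. So near $X$ all eigenvalues of $sM_\omega$ above $1/2$ increase at a rate bounded below. A trajectory which starts in $X$ therefore stays in $X$ until it reaches
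\[
X'=\{\omega\in X:\ \max_a(\rho y_a-k_a)=1\}.
\]
It does reach $X'$, since $k\ne0$, and the maximum is strictly increasing there. The hitting time is thus continuous, and $X'$ is a deformation retract of $X$. Hence $H_c(C_k)=H(X,X')=0$.
\end{proof}

The next two lemmas rest on an elementary observation:
\begin{equation}\label{eq:ray}
\text{for $k\ne0$, a ray in $\R^m_{\ge0}$ from the origin meets $\square_k$ in a segment $[t_-,t_+)$ or not at all.}
\end{equation}

\begin{lemma}\label{lem:sigma}
There is a semialgebraic set $\Sigma\subset\cS\setminus\{0\}$, finite on each ray and independent of $s$, such that $C_k$ is acyclic whenever $k\ne0$ and $\square_k\cap\rho\Sigma=\emptyset$.
\end{lemma}

\begin{proof}
Apply (B) to $y:P\to\cS$. Let $\Sigma$ be the set of $z\ne0$ such that $tz$ does not remain in one piece of the partition for $t$ near $1$. This set is semialgebraic and finite on each ray.

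Suppose $\square_k\cap\rho\Sigma=\emptyset$. By \eqref{eq:ray}, each non empty fibre of the map $\omega\mapsto y(\omega)/|y(\omega)|$ on $C_k$ is the product of some space with a half-open segment. Now use (A).
\end{proof}

Let $\cS'\subset\cS^\circ$ be the set of $z$ for which $p|_{F_z}$ is a Morse function. It is a relatively open semialgebraic cone. For fixed $z$, almost every linear function is Morse on $F_z$. By Fubini's theorem,
\begin{equation}\label{eq:morse}
\dim(\cS\setminus\cS')<\nu\qquad\text{for almost every }p .
\end{equation}

\begin{lemma}\label{lem:local}
Every $z_0\in\cS'$ has an open neighbourhood $N$ in $\R^m$, independent of $s$, with the following properties.
\begin{enumerate}
\item $\Gamma_p\cap y^{-1}(N)$ is a finite disjoint union of open pieces, which $y$ maps diffeomorphically onto closed analytic submanifolds $\Lambda_\alpha$ of $N$.
\item If $\square_k\subset\rho N$, then $h(C_k)=\sum_\alpha h(\rho\Lambda_\alpha\cap\square_k)$.
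\item If $\square_k\subset\rho N$ for all $k$ in a box $\mathsf B$, then $h(E|_{C_{\mathsf B}})=\sum_{k\in\mathsf B}h(C_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p|_{F_{z_0}}$ has finitely many critical points with value $1$. By the Morse lemma with parameters, they have disjoint charts $(z,x_+,x_-)$ in $W^*$, with $z\in N\cap\cS\subset\cS'$ and $|x|<2\delta$, in which
\[
y(\omega)=z,\qquad\omega(p)=\sigma(z)+|x_+|^2-|x_-|^2 .
\]
The critical value $\sigma$ is analytic and homogeneous of degree $j$. We take the charts so small that they carry continuous frames of eigenvectors. We then shrink $N$ so that $|\sigma-1|<\delta^2<1$. In particular, $\sigma$ increases along rays.

Let $D$ be the union of the sets $P\cap\{|x|\le\delta\}$. On $P$ minus the sets $\{|x|<\delta\}$, the map $y$ is a submersion at all points over $z_0$. So is its restriction to the boundary $|x|=\delta$. After shrinking $N$, Ehresmann's theorem shows that $y$ is a trivial fibration of $(P\cap y^{-1}(N))\setminus D$ over $N\cap\cS$, and that this set contains no point of $\Gamma_p$. This proves (1), with one manifold $\Lambda_\alpha=\{\sigma=1\}$ for each chart.

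Let $\square_k\subset\rho N$ and put $Z=\cS\cap\rho^{-1}\square_k$. Since $\cS$ is a cone, \eqref{eq:ray} shows that the three sets
\begin{equation}\label{eq:three}
Z,\qquad Z\cap\{\sigma<1\},\qquad Z\cap\{\sigma\ge1\}
\end{equation}
are fibred by half-open segments, hence acyclic. The set $C_k\setminus D$ is a product with $Z$, so it is acyclic too. By \eqref{eq:thom} and (A), it follows that
\[
h(C_k)=h(C_k\cap D),\qquad h(E|_{C_{\mathsf B}})=h(E|_{C_{\mathsf B}\cap D}).
\]
Now (3) follows from Lemma \ref{lem:split}.

For (2), we compute the contribution of one chart, namely
\[
X=\{(z,x):\ z\in Z,\ |x|\le\delta,\ |x_-|^2-|x_+|^2=\sigma(z)-1\}.
\]
The part of $X$ over $\{\sigma<1\}$ is a product with the second set in \eqref{eq:three}, so it is acyclic. Over $\{\sigma\ge1\}$, the part with $x_+\ne0$ is acyclic too: each non empty fibre is the product of two spheres and a half-open segment. Hence $h(X)=h(X')$, where
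\[
X'=\{(z,x_-):\ z\in Z,\ |x_-|^2=\sigma(z)-1\}.
\]

Define $X''$ in the same way with $|x_-|^2\le\sigma(z)-1$. Its subset $\{x_-=0\}$ is the third set in \eqref{eq:three}, and the rest is fibred by half-open segments. So $X''$ is acyclic. The set $X''\setminus X'$ is the product of $Z\cap\{\sigma>1\}$ with an open ball. Two applications of the long exact sequence give
\[
h(X')=h(Z\cap\{\sigma>1\})=h(Z\cap\{\sigma=1\}).
\]
This proves (2).
\end{proof}

It remains to count the cells cut on $\rho\Lambda_\alpha$ by the unit cubes. We first exclude resonances.

\begin{lemma}\label{lem:resonance}
Let $\nu\ge2$. For almost every $p$, no function $w\cdot y$ with $w\in\Z^m$ is a non zero constant on a non empty open subset of $\Gamma_p$.
\end{lemma}

\begin{proof}
The non degenerate critical points of the functions $p|_{F_z}$ are covered by countably many analytic branches $\omega(z,p)$. Each is defined on a connected open set $N_0\times O\subset\cS^\circ\times W$. Put $\sigma(z,p)=\omega(z,p)(p)$. Since $\omega(z,p)$ is critical on $F_z$, we have $d_p\sigma=\omega(z,p)$.

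Suppose the statement fails. By homogeneity, there are a branch and a vector $w$ such that
\[
\sigma(z,p)=c(p)\,(w\cdot z)^j,\qquad w\cdot z\not\equiv0,
\]
for a set of $p$ of positive measure and, for each of them, an open set of $z$. By analyticity, the proportionality holds on all of $N_0\times O$. Then $\omega(z,p)=(w\cdot z)^j\,dc(p)$ stays on a line as $z$ varies. This is impossible, because $y(\omega(z,p))=z$ and $\dim N_0\ge2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\Lambda$ be a connected component of one of the manifolds $\Lambda_\alpha\subset N$, and let $R$ be the smallest rational subspace containing it. If $\nu\ge2$, assume that $p$ is as in Lemma \ref{lem:resonance}. Then for every $g\in C_c(N)$,
\[
\lim_{\rho\to\infty}\rho^{1-\nu}\sum_kg(k/\rho)\,h(\rho\Lambda\cap\square_k)=\int_\Lambda g(z)\,\beta(T_z\Lambda,R)\,d\vol(z).
\]
\end{lemma}

The cone over $\Lambda$ is open in $\cS^\circ$. So, by analyticity, $R=R_\omega$ at the corresponding points of $\Gamma_p$.

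\begin{proof}
If $\nu=1$, then $\Lambda$ is a point, $\beta=1$, and the statement is clear. Let $\nu\ge2$.

Fix a non negative $\psi\in C_c(\R^m)$ which is positive on $[0,1]^m$. For a submanifold $X$ and $x\in X$, put
\[
G(X,x)=\sum_{k:\ X\cap\square_k\ne\emptyset}\frac{\psi(x-k)\,h(X\cap\square_k)}{\int_X\psi(x'-k)\,d\vol(x')} .
\]
The integral over $X$ of the term of index $k$ is $h(X\cap\square_k)$. For $z$ in a compact subset of $\Lambda$ and large $\rho$, the function $G(\rho\Lambda,\rho z)$ is uniformly bounded. Indeed, $h$ is bounded and the denominators are bounded below. So the normalized sum in the statement equals
\begin{equation}\label{eq:average}
\int_\Lambda g(z)\,G(\rho\Lambda,\rho z)\,d\vol(z)+o(1).
\end{equation}

Put $G_0(T,\phi)=G(\phi+T,\phi)$, for $T\subset R$ of dimension $\nu-1$ and $\phi\in R/R_\Z$. This bounded function involves only cubes in a ball of fixed radius around $\phi$. Call $(T,\phi)$ \emph{transversal} if, in a larger fixed closed ball, $\phi+T$ is transversal \emph{within $R$} to all affine subspaces
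\[
R\cap\{x:\ x_a=n_a\text{ for }a\in I\},\qquad I\subset\{1,\dots,m\},\quad n_a\in\Z .
\]
This is an open condition. For each $T$, it holds for almost every $\phi$.

Let $(T,\phi)$ be transversal, and consider a smooth $C^1$-small graph over $\phi+T$ inside $R$. It is joined to the plane by a family of transversal graphs. By Thom's first isotopy lemma \cite{GM}, the graph and the plane meet each relevant closed cube in sets which are homeomorphic by a map preserving the faces. Hence they give the same values of $h$.

Two conclusions follow. First, $G_0$ is continuous at transversal pairs. Second, near $\rho z$ the manifold $\rho\Lambda\subset R$ is a graph over $\rho z+T_z\Lambda$ with $C^1$ norm $O(1/\rho)$. Therefore
\[
G(\rho\Lambda,\rho z)-G_0(T_z\Lambda,\rho z)\to0,
\]
uniformly as long as $(T_z\Lambda,\rho z)$ stays in a compact set of transversal pairs.

Next, the pair $(z,\rho z)$ becomes equidistributed in $\Lambda\times R/R_\Z$. A non trivial character of this torus has the form $e^{2\pi\ii w\cdot\phi}$, with $w\in\Z^m$ not orthogonal to $R$. By the minimality of $R$ and Lemma \ref{lem:resonance}, the analytic function $w\cdot z$ is not constant on $\Lambda$. It therefore sends the volume to an absolutely continuous measure. The Riemann--Lebesgue lemma and Weyl's criterion give the equidistribution.

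It follows that \eqref{eq:average} converges to the integral of $g(z)$ times the mean of $G_0(T_z\Lambda,\cdot)$ over $R/R_\Z$. Group the indices $k$ in classes modulo $R_\Z$ and unfold the mean to an integral over $R$. Integration along $T_z\Lambda$ cancels the denominators, and what remains is \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem:positive}
$\beta(T,R)>0$ if and only if $T\cap\R^m_{\ge0}=\{0\}$.
\end{lemma}

\begin{proof}
Suppose $T$ contains a non zero vector with non negative entries. The lines parallel to it meet each $\square_k$ in half-open segments. So all sections are acyclic and $\beta=0$.

Suppose instead that $T\cap\R^m_{\ge0}=\{0\}$, and take any $\phi\in R$. The polyhedron $(\phi+T)\cap(\lfloor\phi\rfloor+\R^m_{\ge0})$ is non empty and compact. Choose a point $x$ in it for which $k=\lfloor x\rfloor$ is maximal. Then
\[
(\phi+T)\cap\square_k=(\phi+T)\cap(k+\R^m_{\ge0})
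\]
is non empty, compact and convex, so it has $h=1$. Thus for every $\phi$ some section is not acyclic. Since there are countably many $k$, one of the integrals in \eqref{eq:beta} is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $p$ which satisfies \eqref{eq:morse} and Lemmas \ref{lem:finite} and \ref{lem:far}, and also Lemma \ref{lem:resonance} if $\nu\ge2$. None of these conditions involves $\F$. We may assume $0\le f\le1$.

Call $k$ \emph{active} if $C_k$ is not acyclic. By Lemma \ref{lem:far}, there are finitely many active indices for each $s$. By Proposition \ref{prop:dual}, for large $K$ the complex of Lemma \ref{lem:matrix} computes all the Betti numbers of $\Omega_p^s$. In particular, their sum is finite.

For large $s$, the cell $C_0$ is empty. By Lemmas \ref{lem:far} and \ref{lem:sigma}, every active cube $\rho^{-1}\square_k$ then meets the intersection of $\Sigma$ with a fixed ball. Let $\Sigma_1$ be the closure of this intersection, and let $\Sigma_0=\Sigma_1\setminus\cS'$. Both sets are compact.

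Since $\Sigma$ is finite on rays, $\dim\Sigma_1\le\nu-1$. The set $\Sigma_0$ is contained in the union of $\Sigma\setminus\cS'$ and $\overline\Sigma\setminus\Sigma$. So \eqref{eq:morse} gives $\dim\Sigma_0\le\nu-2$. By (B) and (C),
\begin{equation}\label{eq:upper}
\sum_kh(C_k)=O(\rho^{\nu-1}).
\end{equation}

Fix $\varepsilon>0$. Let $\Sigma^\varepsilon\subset\cS'$ be the compact set of points of $\Sigma_1$ at distance at least $\varepsilon$ from $\Sigma_0$. Call an active index \emph{good} if $\rho^{-1}\square_k$ meets $\Sigma^\varepsilon$, and \emph{bad} otherwise. By (C), $\Sigma_1\setminus\Sigma^\varepsilon$ is covered by $O(\varepsilon^{2-\nu})$ balls of radius $2\varepsilon$. For $\rho\ge1/\varepsilon$, the part of $\Sigma_1$ in each of them meets $O((\varepsilon\rho)^{\nu-1})$ cubes. So there are $O(\varepsilon\rho^{\nu-1})$ bad indices.

Suppose that $\partial$ has a non zero component between $k$ and $k'$, and that one of the two is good. By Lemma \ref{lem:matrix}(1), they span a box of bounded size. For large $\rho$, the rescaled cubes of this box lie in a single neighbourhood $N$ from Lemma \ref{lem:local}. Lemma \ref{lem:local}(3) and Lemma \ref{lem:matrix}(2) then force $\partial$ to vanish on the box, a contradiction. So the groups of the good indices survive entirely. By \eqref{eq:thom}, they contribute to degrees $i=2|k|+O(1)$.

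Let $g:\R^m\to[0,1]$ be continuous, equal to $1$ near $\Sigma^\varepsilon$, and with compact support disjoint from $\cS\setminus\cS'$. We have shown that
\[
\rho^{1-\nu}\sum_ib_i(\Omega_p^s)f(i/\rho)=\rho^{1-\nu}\sum_kg(k/\rho)f(2|k|/\rho)\,h(C_k)+O(\varepsilon)+o(1),
\]
where $O(\varepsilon)$ is uniform in $g$. By a partition of unity and Lemmas \ref{lem:local}(2) and \ref{lem:count}, the first term on the right converges to
\[
\int_{\Gamma_p}g(y)\,f\Big(2\sum_ay_a\Big)\beta(T_\omega,R_\omega)\,d\vol .
\]
Let $g$ increase to $1$ on $\cS'$, and then let $\varepsilon\to0$. By \eqref{eq:capacity} we obtain \eqref{eq:main}. By \eqref{eq:upper}, $\tau(p)<\infty$.

It remains to prove that $\tau(p)>0$. Give $W^*$ the Euclidean norm defined by
\[
|\omega|^2=\tr M_\omega^2=2\sum_ay_a^{2j}.
\]
Each $F_z$ then lies on a sphere centred at the origin. Let $\omega_0$ be the point of $P$ closest to the origin. For almost every $p$, it belongs to $W^\circ$. It is a non degenerate maximum of $p$ on its sphere, hence also on $F_{y(\omega_0)}$. So $\omega_0\in\Gamma_p$.

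The function $\sum y_a^{2j}$ on $P$ is critical at $\omega_0$. Therefore every $x\in T_{\omega_0}$ satisfies $\sum y_a(\omega_0)^{2j-1}x_a=0$. Moreover $x_a=0$ if $y_a(\omega_0)=0$, since then $y_a$ vanishes near $\omega_0$. Hence $T_{\omega_0}\cap\R^m_{\ge0}=\{0\}$. This condition is open, so by Lemma \ref{lem:positive} the density $\beta$ is positive on a neighbourhood of $\omega_0$ in $\Gamma_p$.
\end{proof}

\section{Proof of Theorem \ref{thm:formulas}}\label{sec:proof2}

\begin{proof}[Proof of Theorem \ref{thm:formulas}]
(1) The inequality is clear. Equality is a Zariski open condition, because it says that a polynomial map has maximal rank at some point. Let $\mathfrak t$ be the $m$-dimensional space of block diagonal skew-symmetric matrices with $2\times2$ blocks, and one zero block if $d$ is odd. If the space $\{A_\omega\}$ is contained in $\mathfrak t$, then $y$ has finite fibres and $\nu=\ell$. If it contains $\mathfrak t$, then $\nu=m$.

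(2) Here $R_\omega=\R^m$. On $\Gamma_p$ we have $p=\sum c_a\,dy_a$ for a unique $c$, and $T_\omega=c^\perp$. Evaluating at $\omega$ gives $\sum c_ay_a=j>0$. By Lemma \ref{lem:positive}, only $\Gamma_p^+$ contributes.

On $\Gamma_p^+$, normalize $c$ to unit length, and put $c(I)=\sum_{a\in I}c_a$. For $\theta\ge0$, the section $\{c\cdot x=\theta\}\cap\square_0$ is the simplex $\{x\ge0,\ c\cdot x=\theta\}$ minus its compact convex subsets $\{x_a\ge1\}$. By the nerve theorem, its $h$ is the total reduced Betti number of the complex
\[
\Delta_\theta=\{I:\ c(I)\le\theta\},
\]
where the complex $\{\emptyset\}$ counts as a sphere of dimension $-1$.

Let $c_{a_0}$ be the smallest coordinate of $c$. The faces outside the star of $a_0$ are the sets $I\not\ni a_0$ with
\[
c(I)\le\theta<c(I)+c_{a_0}.
\]
Each of them is maximal, and its boundary lies in the star. So $\Delta_\theta$ is homotopy equivalent to a wedge of spheres, one for each such $I$. Integrating in $\theta$ gives $\beta=2^{m-1}\min_ac_a$. Finally, $c_a\,d\vol=|dy_1\wedge\dots\wedge\widehat{dy_a}\wedge\dots\wedge dy_m|$.

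(3) A line in the direction $\dot y$ meets $\square_0$ in a segment. It has $h=1$ if it is closed or open, and $h=0$ if it is half-open. The symmetry $x_a\mapsto1-x_a$ shows that closed and open segments contribute equally.

Up to a null set, the segment is closed exactly when the line enters through a face $\{x_a=0\}$ with $\dot y_a>0$ and leaves through a face $\{x_{a'}=0\}$ with $\dot y_{a'}<0$. Parametrize these lines by their entry point. Then $|\dot y|\,d\phi$ is $\dot y_a$ times the Lebesgue measure of the entry face. The lines which spend a time in $[x,x+dx]$ inside the cube therefore have measure
\[
\dot y_a\,|\dot y_{a'}|\prod_{e\ne a,a'}\big(1-|\dot y_e|x\big)_+\,dx,\qquad 0<x<\min\{1/\dot y_a,\,1/|\dot y_{a'}|\}.
\]
The sum over $a$ and $a'$ is $g_+'g_-'\,dx$. Since $d\vol=|\dot y|\,dt$, the formula follows.

(4) The source of torsion is the same as in \cite{BM}. Take a finite simplicial complex $\Delta$ whose homology has torsion of the given prime order, and view it as a subcomplex of the boundary of a simplex. The permutohedron is a simple polytope whose facets are indexed by the proper non empty faces of that simplex. Mark the facets indexed by the faces of $\Delta$. The nerve of the marked facets is the barycentric subdivision of $\Delta$.

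Write the polytope as $\{l_1\ge0,\dots,l_m\ge0\}$, with one affine function for each facet, scaled so that $l_a<1$ on the polytope. Put $x_a=1-l_a$ for marked facets and $x_a=l_a$ for the others. This parametrizes an affine subspace $\phi+T\subset\R^m$. Its intersection with $\square_0$ is the polytope minus the marked facets. So $h$ of this section is strictly larger in the given characteristic than over $\mathbb Q$.

The polytope is simple, so the same holds for all nearby subspaces. The weak inequality holds for every section, by universal coefficients. Hence $\beta(T',\R^m)$ is strictly larger than over $\mathbb Q$ for all $T'$ near $T$.

Choose $z\notin T$ with positive, rationally independent coordinates. Put $W^*=T\oplus\R z\subset\R^m$ and
\[
A_\omega=\bigoplus_{a=1}^m4\pi\omega_a\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $\nu=\ell$. Near $z$, the map $y$ is the inclusion followed by a permutation of the coordinates, and $R_\omega=\R^m$. Let $p_0$ be the linear function on $W^*$ which vanishes on $T$ and equals $1$ at $z$. For $p$ near $p_0$, the integrand of $\tau(p)$ is strictly larger than over $\mathbb Q$ on a non empty open subset of $\Gamma_p$, and is nowhere smaller.
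\end{proof}

\begin{exmpl}
Take the free step two group of rank $d\ge4$. So $W=\Lambda^2V$, $[x,x']=x\wedge x'$ and $\nu=m$. Let $j=1$, and write
\[
p=\sum_ap_a\,e_{2a-1}\wedge e_{2a},\qquad p_1>\dots>p_m>0,
\]
in an orthonormal basis. The sets $F_z$ are orbits of the orthogonal group. The critical points of $p$ on them are the $\omega$ which are block diagonal in the same basis, and they are non degenerate.

Put $\omega(e_{2a-1}\wedge e_{2a})=4\pi x_a$. Up to a null set, $\Gamma_p^+$ is the simplex $\{x_a>0,\ 4\pi\sum p_ax_a=1\}$, and $y$ is the decreasing rearrangement of $x$. So for almost every $p$, Theorem \ref{thm:formulas}(2) gives
\[
b(\Omega_p^s)\sim\frac{1}{(m-1)!\;p_1\cdots p_{m-1}}\Big(\frac s{2\pi}\Big)^{m-1}.
\]
The exponent is $\lfloor d/2\rfloor-1$, whereas $\ell-1=d(d-1)/2-1$.
\end{exmpl}

\begin{rmrk}
For $\ell\le3$, the differential of Lemma \ref{lem:matrix} vanishes. In corank two, $b(\Omega_p^s)$ therefore counts the local extrema of the step function $\sum_a\lfloor\rho y_a\rfloor$ on the line $P$.

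The corank two constant in \cite{AGL} is expressed through the density $\sum|\dot y_a|-|\sum\dot y_a|$. This agrees with the density in Theorem \ref{thm:formulas}(3) when $m=2$. For $m\ge3$ the two can differ, because upward and downward jumps need not alternate. For $\dot y=(1,1,-2)$, for instance, our density is $3$ and the other is $4$.
\end{rmrk}

\section{Short curves in sub-Riemannian manifolds}\label{sec:control}

Let $X_1,\dots,X_d$ be a local orthonormal frame of a smooth sub-Riemannian structure near a point $o$. Assume that these fields and their first brackets span the tangent space at $o$. Choose coordinates $(x,w)\in V\oplus W$ centred at $o$, with $X_a(o)=\partial_{x_a}$. The $W$-components of the brackets $[X_a,X_{a'}](o)$ make $V\oplus W$ a step two Carnot algebra.

The constant trajectory at $o$ is singular, of corank $\ell$. Up to normalization, the Hessian of the endpoint map there is the map $q$ with $j=1$. Its components
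\[
\omega q(v)=\frac12\int_0^1\!\!\int_0^t\langle A_\omega v(t'),v(t)\rangle\,dt'\,dt
\]
are forms of Volterra type in the sense of \cite{baranzini}.

Let $\Omega^s_p(\varepsilon)$ be the space of horizontal curves from $o$ to $(0,\varepsilon^2p)$ with energy at most $\varepsilon^2s$, with the $L^2$ topology on the controls.

\begin{prop}\label{prop:manifold}
Let $p$ be as in Theorem \ref{thm:main}. For every $s$ outside a countable set, $\Omega_p^s(\varepsilon)$ is homeomorphic to $\Omega_p^s$ for all sufficiently small $\varepsilon>0$. Consequently, along these values of $s$,
\[
\lim_{s\to\infty}\ \lim_{\varepsilon\to0}\ s^{1-\nu}\,b\big(\Omega_p^s(\varepsilon)\big)=\tau(p).
\]
\end{prop}

\begin{proof}
A critical point of the energy on $q^{-1}(p)$ satisfies $M_\omega u_r=ru_r$ for some $\omega$ and all $r$. So it lies in some $\cV_K$. For each $K$ these points form a semialgebraic set, on whose components the energy is constant. Thus there are countably many critical energies. Let $s$ be different from all of them.

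Pull back the fields $\varepsilon X_a$ by the dilation $(x,w)\mapsto(\varepsilon x,\varepsilon^2w)$. The resulting family extends smoothly to $\varepsilon=0$. Let $\Phi_\varepsilon$ be its endpoint map. Then
\[
\Omega_p^s(\varepsilon)\cong\{v\in L^2([0,1],V):\ \Phi_\varepsilon(v)=(0,p),\ \|v\|^2\le s\}.
\]
The $V$-component of $\Phi_0(v)$ is $\int v$, and $\Phi_0=(0,q)$ on $\cV$. So for $\varepsilon=0$ the set on the right is $\Omega_p^s$, and $(0,p)$ is a regular value of $\Phi_0$.

We use the standard properties of endpoint maps \cite[Chapter 8]{ABB}, treating $\varepsilon$ as an extra state variable. On a fixed ball of controls and for small $\varepsilon$, the map $\Phi$ is smooth and $\partial_\varepsilon\Phi$ is bounded. If $\varepsilon_n\to0$ and $v_n\to v$ weakly, then $\Phi_{\varepsilon_n}(v_n)\to\Phi_0(v)$, and the differentials converge in norm.

By weak compactness, for small $\varepsilon$ the differential $d_v\Phi_\varepsilon$ has a uniformly bounded right inverse on the sets above. The same holds for the differential of $(\Phi_\varepsilon,\|\cdot\|^2)$ at the points of these sets where $\|v\|^2$ is close to $s$. Indeed, otherwise there would be $\varepsilon_n\to0$, controls with $\|v_n\|^2\to s$, and bounded covectors $\lambda_n$ such that
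\[
v_n-(d_{v_n}\Phi_{\varepsilon_n})^*\lambda_n\to0 .
\]
A subsequence of $v_n$ would then converge strongly to a critical point of energy $s$.

Using the right inverses of minimal norm and a cutoff in $\|v\|^2$, we lift $\partial_\varepsilon$ to a smooth vector field which is bounded on these sets. It preserves $\Phi$, and near $\|v\|^2=s$ it preserves the norm. The union of the sets over a small closed interval of $\varepsilon$ is closed, hence complete. So the flow exists over that interval and gives the homeomorphism.
\end{proof}

\begin{thebibliography}{99}

\bibitem{quadratic} A. A. Agrachev, \emph{Topology of quadratic maps and Hessians of smooth maps}, J. Soviet Math. 49 (1990), 990--1013.

\bibitem{spectrum} A. A. Agrachev, \emph{Spectrum of the second variation}, Proc. Steklov Inst. Math. 304 (2019), 26--41; arXiv:1807.10527.

\bibitem{soft} A. A. Agrachev, \emph{Soft construction of Floer-type homologies}, arXiv:2001.05440.

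\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.

\bibitem{AGL} A. A. Agrachev, A. Gentile, A. Lerario, \emph{Geodesics and horizontal-path spaces in Carnot groups}, Geom. Topol. 19 (2015), 1569--1630; arXiv:1311.6727.

\bibitem{AL} A. Agrachev, A. Lerario, \emph{Systems of quadratic inequalities}, Proc. London Math. Soc. 105 (2012), 622--660.

\bibitem{baranzini} S. Baranzini, \emph{Operators arising as second variation of optimal control problems and their spectral asymptotics}, arXiv preprint, July 2021.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BM} F. Bosio, L. Meersseman, \emph{Real quadrics in $\C^n$, complex manifolds and convex polytopes}, Acta Math. 197 (2006), 53--127.

\bibitem{franzosa} R. Franzosa, \emph{The connection matrix theory for Morse decompositions}, Trans. Amer. Math. Soc. 311 (1989), 561--592.

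\bibitem{GM} M. Goresky, R. MacPherson, \emph{Stratified Morse Theory}, Springer, 1988.

\bibitem{iversen} B. Iversen, \emph{Cohomology of Sheaves}, Springer, 1986.

\bibitem{LR} A. Lerario, L. Rizzi, \emph{How many geodesics join two points on a contact sub-Riemannian manifold?}, arXiv:1405.4294.

\bibitem{LdM} S. L\'opez de Medrano, \emph{Topology of the intersection of quadrics in $\R^n$}, in: Algebraic Topology, Lecture Notes in Math. 1370, Springer, 1989, 280--292.

\bibitem{pawlucki} W. Paw{\l}ucki, \emph{Le th\'eor\`eme de Puiseux pour une application sous-analytique}, Bull. Polish Acad. Sci. Math. 32 (1984), 555--560.

\bibitem{smale} S. Smale, \emph{Global analysis and economics I: Pareto optimum and a generalization of Morse theory}, in: Dynamical Systems, Academic Press, 1973, 531--544.

\bibitem{YC} Y. Yomdin, G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

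\end{thebibliography}

\end{document}
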